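# Local Verification of Restricted Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricted causal inference tests independence only conditionally on at most $k$ variables, and assumes that some directed acyclic graph (DAG) with hidden variables explains the outcomes. This paper determines when that assumption can be verified on a bounded number of variables at a time. For $k\le2$ it can: if the outcomes on every $4k+7$ variables have an explanation of their own, then one DAG explains all the outcomes. For $k\ge3$ no bound suffices, even for outcomes coming from a discrete distribution. For nonsingular Gaussian data, and for compositional graphoids in general, the bound $4k+7$ is valid at every $k$, and the network we construct then indicates no false independency of any order. For no $k\ge1$ can the bound be lowered to $4k+3$.

**Keywords:** Belief networks, hidden variables, low-order independence, finite axiomatization

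# 1 Introduction

Belief networks connect causal hypotheses with data through conditional independence. The CI and FCI algorithms of Spirtes, Glymour and Scheines [16] use this connection to recover causal structure even when some causes are hidden. They may, however, need tests with large conditioning sets, for which there are rarely enough data.

Kłopotek [4] therefore restricted the tests to conditioning sets of size at most $k$. His algorithm Fr(k)CI turns the outcomes into a belief network in which every hidden variable has two children. Related restrictions were studied in [15], [21] and [5]. The guarantees in all these papers rest on one assumption: some DAG has exactly the observed low-order independencies.

The tests are local, but this assumption concerns all the variables at once. Suppose that every small group of variables has a causal explanation. The explanations may use different hidden variables and may disagree about directions. Must there be a single explanation for everything? Equivalently, can the outcomes produced by causal models be described by finitely many axioms about individual variables? Such questions go back to the axiomatization of undirected graphs by Pearl and Paz [11]. DAGs without hidden variables have no axiomatization by clauses, because they are not closed under marginalization [7], [17]. Hidden variables remove that obstacle, and Li [7] points to this case at the end of his paper.

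This paper answers the question for every $k$. The answer is yes for $k\le2$, with groups of $4k+7$ variables, and no for $k\ge3$. For Gaussian data it is yes for all $k$. The positive results come from an algorithm which either builds a network of Kłopotek's type or exhibits at most $4k+7$ variables that have no explanation. Two longer arguments are postponed to Appendices A and B.

# 2 Basic Ideas Behind Restricted Causal Inference

Let $V$ be a set of $n$ visible variables. We write $S+s$ and $S-s$ for adding and removing an element. A *statement* is a triple $(a,b|S)=(b,a|S)$ with $a\ne b$ and $a,b\notin S$. Its *order* is $|S|$ and its *support* is $S+a+b$.

A *$k$-table* $I$ is a set of statements of order at most $k$. Its members are read as independencies, and all other statements of order at most $k$ as dependencies. For $W\subseteq V$, the table $I_W$ consists of the members of $I$ with support in $W$.

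A DAG whose nodes include $V$ *explains* $I$ if $I$ is exactly its set of d-separations of order at most $k$ within $V$. A set $W$ is *explainable* if some DAG explains $I_W$. Subsets of explainable sets are explainable.

A *compositional graphoid* is a relation $A\perp B|S$ on disjoint sets which is symmetric in $A,B$, holds for $B=\emptyset$, and obeys these rules:

- *decomposition* and *weak union*: $A\perp B\cup C|S$ implies $A\perp B|S$ and $A\perp B|S\cup C$;
- *contraction*: $A\perp B|S$ and $A\perp C|S\cup B$ imply $A\perp B\cup C|S$;
- *intersection*: $A\perp B|S\cup C$ and $A\perp C|S\cup B$ imply $A\perp B\cup C|S$;
- *composition*: $A\perp B|S$ and $A\perp C|S$ imply $A\perp B\cup C|S$.

An *extension* of $I_W$ is a compositional graphoid on $W$ whose statements of order at most $k$ form exactly $I_W$. We call $W$ *regular* if an extension exists. The independencies of a nonsingular Gaussian distribution form a compositional graphoid [17], so $V$ is regular for such data.

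As in [4], an edge $u\leftrightarrow v$ abbreviates $u\leftarrow H_{uv}\to v$ with a parentless hidden variable $H_{uv}$. We call $u,v$ *spouses*. Our mixed graphs are *ancestral*: they have no directed cycle, and no node is an ancestor of its spouse. Every node is its own ancestor and descendant. The set of parents of $v$ is $pa(v)$.

A *collider path* is a path all of whose inner nodes are colliders; a single edge qualifies. For a set $D$ closed under parents, the undirected graph $\mathcal H_D$ on $D$ joins the ends of every collider path lying in $D$. A separator of two variables, in a graph or in a table, is *irreducible* if no single element can be dropped from it. Every separator contains an irreducible one.

We use the following known facts [10], [12], [19].

**(F1)** $S$ fails to separate $a$ from $b$ iff some walk between them is *active*, meaning that its colliders lie in $S$ and its other nodes lie outside $S$. Separation is a compositional graphoid, so explainable sets are regular. It is also *weakly transitive*: $a\perp b|S$ and $a\perp b|S+s$ imply $a\perp s|S$ or $b\perp s|S$.

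**(F2)** In a graph, an irreducible separator of $a$ and $b$ consists of ancestors of $a$ or $b$.

**(F3)** For a DAG $G$ and a set $W$ of its nodes there is an ancestral graph on $W$, the *MAG of $G$ on $W$*, with the same separations and ancestor relations within $W$. Two nodes $u,v$ are adjacent in it iff no subset of $W$ separates them. Their edge has an arrowhead at $v$ iff $v$ is not an ancestor of $u$.

**(F4)** Let $D$ be the set of ancestors of $A\cup B\cup S$. Then $A\perp B|S$ iff $S$ separates $A$ from $B$ in $\mathcal H_D$. Separation in $\mathcal H_{D'}$ for a larger $D'$ is therefore sufficient. For a DAG, $\mathcal H_D$ is the moral graph.

# 3 The New Algorithm

The algorithm uses the following notions, all defined from the table $I$.

(i) Two variables are *inseparable* if $I$ contains no separator for them. A variable is *between* $a$ and $b$ if it belongs to an irreducible separator of $a$ and $b$.

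(ii) A statement $(a,b|S)\in I$ *excludes* a variable $w$ outside its support if $(w,a|S)\notin I$ and $(w,b|S)\notin I$.

(iii) We write $u\preceq v$ if every statement of $I$ that excludes $u$ also excludes $v$. This is a preorder. Its equivalence relation is written $\approx$, and its equivalence classes are called *classes*. We say that $v$ is *strictly above* $u$ if $u\preceq v$ and $v\not\preceq u$. A *witness* for $u\not\preceq v$ is a statement excluding $u$ but not $v$. Note that a statement never excludes a variable which is $\preceq$ an element of its support.

(iv) A *proper order* is a strict partial order $<$ which agrees with $\preceq$ between different classes, is linear on each class, and satisfies $x<a$ or $x<b$ whenever $x$ is between $a$ and $b$.

Four conditions will be checked.

**(C0)** If $(a,b|S)$ and $(a,b|S+s)$ are in $I$, then $(a,s|S)$ or $(b,s|S)$ is in $I$.

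**(C1)** If $x$ is between $a$ and $b$, then $x\preceq a$ or $x\preceq b$.

**(C2)** Let $S$ be an irreducible separator of $a$ and $x$, and let $x$ be between $u$ and $z$. Suppose that $z\approx x$ and that neither $a$ nor $u$ is strictly above $x$. Then $S$ is an irreducible separator of $a$ and $u$, or of $a$ and $z$.

**(C3)** If $S$ is an irreducible separator of $u$ and $v$, there is no sequence $u=s_0,s_1,\dots,s_{r+1}=v$ of distinct variables, with $s_1,\dots,s_r\in S$, whose consecutive terms are inseparable and $\preceq$-incomparable.

**The Checked Restricted Causal Inference Algorithm:**

Input: A $k$-table $I$.

Output: A network $N$, or a rejection.

**A)** Compute $\preceq$ and the relation "between".

**B)** Check (C0)–(C3) in this order. If $k\le2$, also check that all sets of at most $2k+2$ variables are regular. Reject if a check fails.

**C)** For each class $C$, let $K$ initially consist of the variables that are neither in $C$ nor strictly above it. While $C\not\subseteq K$, add to $K$ some $x\in C\setminus K$ such that no element of $C\setminus K$ is between $x$ and an element of $K$. Order $C$ by the time of addition, and different classes by $\preceq$. Call the result $<$.

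**D)** Join every inseparable pair: by $u\to v$ if $u<v$, and by $u\leftrightarrow v$ if $u,v$ are incomparable. Return this network $N$.

**End of the algorithm**

For fixed $k$, a direct implementation takes $O(n^{k+4})$ steps.

# 4 Differences to Earlier Work

Unlike the algorithms of [4], [5], [15] and [21], this one is analysed without assuming that an explanation exists. One could test that assumption by running Anytime FCI [15], orienting its output and comparing the result with the whole table. This gives no bound on the number of variables responsible for a failure, which is our subject.

Verma and Pearl [20] decide whether a complete list of independencies has an explanation without hidden variables. The order $k=0$ is treated in [18]; with hidden variables it is trivial, since one may join each dependent pair by $\leftrightarrow$. The closest characterization is that of Sadeghi [13], in terms of weakly transitive compositional graphoids that are stable with respect to some preorder. From it we take the idea of orienting a skeleton by an order. That characterization uses statements of all orders and a preorder on all variables, so it does not give a local criterion.

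Several other ingredients have precedents. Theorem 1 is a variant of the non-ancestor rule used by Claassen and Heskes [1], stated so that it needs no test of order $k+1$. Theorem 5(i) is related to the equivalence of pairwise and global Markov properties [6]. Step C and Appendix A draw on convexity in chordal graphs [2] and on Zhang's analysis of unoriented edges [22]. The grid in Section 6 uses the row-and-column argument of Seymour and Thomas [14]. The position of the threshold parallels the fact that tangles of order at most three correspond to components of a graph, while those of order four need not [3].

# 5 Properties of the Algorithm

**THEOREM 1** *If $G$ explains $I$ and the visible variable $u$ is an ancestor of the visible variable $v$, then $u\preceq v$.*

**PROOF:** Let $(a,b|S)$ exclude $u$. There are active walks from $a$ to $u$ and from $b$ to $u$. Both end with an arrowhead at $u$, since otherwise they would combine into an active walk from $a$ to $b$.

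Suppose that $u$ has a descendant in the support, and take a shortest directed path from $u$ to the support. If it ends in $S$, going down it and back joins the two walks into an active one. If it ends in $a$ or $b$, append it to the walk from the other of these two nodes. Both cases contradict $(a,b|S)$.

Hence a directed path from $u$ to $v$ avoids the support. Appending it to both walks shows that $v$ is excluded. Q.e.d.□

**THEOREM 2** *Under (C1) and (C2), step C can be carried out and yields a proper order.*

**PROOF:** Call a set *closed* if it contains everything between any two of its elements. The initial $K$ is closed by (C1).

Let $K$ be closed. For $x,y\in C\setminus K$, write $y\Rightarrow x$ if $y$ lies in an irreducible separator $S$ of $x$ and some $a\in K$. This relation is irreflexive. Suppose that also $x\Rightarrow z$, with $x$ between $z$ and $u\in K$. By (C2), $y$ is between $a$ and $u$, or between $a$ and $z$. The first is impossible because $K$ is closed, so $y\Rightarrow z$.

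Thus $\Rightarrow$ is transitive, and a suitable $x$ exists. By (C1), nothing between $x$ and an element of $K$ is strictly above $C$. So $K+x$ is closed.

Now let $w\in C$ be between $a$ and $b$. If one of them is strictly above $C$, we are done. Otherwise take the first $K$ containing both. It contains $w$, so it is not the initial set, and its last added element is $a$ or $b$. Hence $w<a$ or $w<b$. Q.e.d.□

**THEOREM 3** *Let $(a,b|S)\in I$. Let $W$ contain its support, and suppose that $w\preceq a$ or $w\preceq b$ for all $w\in W$. Then $W\setminus S$ splits into sets $A\ni a$ and $B\ni b$ with $(u,v|S)\in I$ for all $u\in A$, $v\in B$. Consequently, every extension of $I_W$ satisfies $a\perp b|Z$ whenever $S\subseteq Z\subseteq W-a-b$.*

**PROOF:** Join $u,v\in W\setminus S$ if $(u,v|S)\notin I$. Suppose that $a,w_1,w_2,\dots$ is a shortest path from $a$ to $b$. It has at least two edges, and $(a,w_2|S)\in I$ excludes $w_1$. This statement does not exclude $a$. Nor does it exclude $b$, because $(a,b|S)\in I$. So $w_1\not\preceq a$ and $w_1\not\preceq b$, a contradiction.

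Let $A$ be the component of $a$ and $B$ the rest. The last claim follows by composition, weak union and decomposition. Q.e.d.□

In the next two theorems, $I$ satisfies (C0) and (C3), and $N$ is built by step D from any proper order $<$.

**THEOREM 4** *Every statement $(a,b|S)\in I$ is a separation in $N$.*

**PROOF:** We use induction on $|S|$. First we show that $(u,v|S)\notin I$ whenever $u,v\notin S$ are the ends of a collider path $u,s_1,\dots,s_r,v$ with inner nodes in $S$. Suppose otherwise. Then $u,v$ are not adjacent, so $r\ge1$.

Assume that $(u,v|S-s)\in I$ for some $s\in S$. By (C0) we have, say, $(u,s|S-s)\in I$. Both statements hold in $N$ by induction. Composition and weak union give $u\perp v|S$ in $N$, although the path is active.

So $S$ is irreducible, and each $s_i$ is $<u$ or $<v$. If $u\to s_1$, then $u<s_1<v$, and therefore $s_r<v$. This contradicts the arrowhead at $s_r$ on the last edge. Hence the first edge is bidirected, and by symmetry so is the last. The inner edges are bidirected as well, and (C3) is violated.

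Now suppose that $N$ has a walk from $a$ to $b$ which is active given $S$. List its nodes outside $S$ as $a=w_0,\dots,w_m=b$. Take the first $i$ such that $w_{i+1}\ne a$ and $(a,w_{i+1}|S)\in I$. Then $w_i\ne w_{i+1}$, and the piece of the walk between them contains a collider path. So $(w_i,w_{i+1}|S)\notin I$. It follows that $w_i\neq a$, that $(a,w_i|S)\notin I$, and hence that $(a,w_{i+1}|S)$ excludes $w_i$.

One of the two edges at this occurrence of $w_i$ points away from it. Following the walk in that direction, we reach $a$, $w_{i+1}$ or $S$ along directed edges. So $w_i$ is $\preceq$ an element of the support, a contradiction. Q.e.d.□

**THEOREM 5** *(i) If $J$ is an extension of $I$, then every separation in $N$ among visible variables, of any order, holds in $J$.*

*(ii) If $k\le2$ and all sets of at most $2k+2$ variables are regular, then every separation in $N$ of order at most $k$ among visible variables belongs to $I$.*

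**PROOF:** By composition it suffices to treat statements $(a,b|S)$. Call a statement *valid* if it holds in $J$ in case (i), and if it belongs to $I$ in case (ii). In case (ii), each deduction by the graphoid rules below involves at most $2k+2$ variables and is made in an extension on those variables.

Suppose that $(a,b|S)$ holds in $N$ but is not valid, with $|S|\le k$ in case (ii). Let $D$ consist of all variables that are $\le$ an element of its support. Choose the counterexample with $|D|$ least, and then with $|S|$ least.

We need one observation.

> $(*)$ If $Z$ and $Z+s$ both separate $a$ from $b$ in $N$, then $(a,s|Z)$ or $(b,s|Z)$ holds in $N$. If that statement is valid, then $(a,b|Z)$ is valid iff $(a,b|Z+s)$ is.

Here $|Z|<k$ in case (ii). The first assertion is weak transitivity. The second follows from composition and weak union in one direction, and from contraction and decomposition in the other.

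By $(*)$ and minimality, $S$ is irreducible in $N$. By (F2), $D$ therefore consists of the variables that are $\le a$ or $\le b$. Since $a,b$ are not adjacent, they have an irreducible separator $T$ in $I$, and $T\subseteq D$.

*Part I: $a$ and $b$ are incomparable.* Both are maximal in $D$. By minimality, every separation of $N$ within $D-a$ or within $D-b$ is valid, provided its order is at most $k$ in case (ii).

By Theorem 4, $T$ separates $a$ from $b$ in $N$, and by $(*)$ it is irreducible there. So $S\cup T$ consists of ancestors of $a$ or $b$. By (F4), $T\setminus S$ splits into $A$ and $B$ with $A+a\perp B+b\,|\,S$ in $N$.

All the pairwise statements contained in this separation, except $(a,b|S)$, are valid. Composition and weak union give
$$A+a\perp B\,|\,S\qquad\text{and}\qquad A\perp b\,|\,S\cup B.$$
Theorem 3, applied to $(a,b|T)$, gives $a\perp b\,|\,S\cup A\cup B$. Contraction yields first $A+a\perp b\,|\,S\cup B$ and then $A+a\perp B+b\,|\,S$. So $(a,b|S)$ is valid, a contradiction.

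*Part II: $a$ and $b$ are comparable,* say $a<b$. Now $b$ is the greatest element of $D$, and the separations of $N$ within $D-b$ are valid as before. It suffices to find $P\subseteq pa(b)$, with $|P|\le k$ in case (ii), such that
$$a\perp b\,|\,P\cup S\tag{1}$$
holds in the extension. Indeed, $(a,p|S)$ holds in $N$ for each $p\in P\setminus S$, since an active walk from $a$ to $p$ could be continued by $p\to b$. These statements are valid. Composition, followed by contraction with (1), shows that $(a,b|S)$ is valid.

In case (i), take $P=pa(b)$ and $R=D\setminus(P+b)$. Each $x\in R$ is separated from $b$ in $I$ by a subset of $D$. So $x\perp b\,|\,D-x-b$ by Theorem 3. Intersection gives $R\perp b\,|\,P$, and (1) follows.

In case (ii), let $\mathcal H=\mathcal H_{D-b}$, and let $\partial F$ denote the set of neighbours of $F$ outside $F$ in $\mathcal H$. Call a nonempty connected set $F$ *remote* if $|\partial F|\le k$ and $(y,b|\partial F)\in I$ for all $y\in F$. We claim:

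> $(**)$ If $(x,b|Z)\in I$ has its support in $D$, then the component $F$ of $x$ in $\mathcal H-Z$ is remote.

Split $D\setminus Z$ into $A\ni x$ and $B\ni b$ by Theorem 3. By Theorem 4, composition and (F4), $Z$ separates $A$ from $B-b$ in $\mathcal H$. So $F\subseteq A$, and $(y,b|Z)\in I$ for all $y\in F$. Moreover $\partial F\subseteq Z$. For $t\in Z\setminus\partial F$, the statement $(y,t|\partial F)$ holds in $N$ by (F4), so it is valid. Composition and contraction give $(y,b|\partial F)\in I$. This proves $(**)$.

Applying $(**)$ to $(a,b|T)$, we may choose a maximal remote set $F$ containing $a$. Suppose that some $t\in\partial F$ is not a parent of $b$. Then $t$ is separated from $b$ in $I$ by a subset of $D$, so it lies in a remote set $F'$. By maximality, $F\not\subseteq F'$. Since $F+t$ is connected, $F$ contains an element of $\partial F'$.

Thus each of the two sets contains a boundary element of the other. Hence $Z=\partial(F\cup F')$ satisfies
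$$|Z|\le 2k-2\le k.\tag{2}$$

Put $Y=(\partial F\cup\partial F')\setminus Z$. Each $y\in Y$ lies in $F$ or in $F'$, so Theorem 3 gives $y\perp b\,|\,(Y-y)\cup Z$. Intersection gives $Y\perp b\,|\,Z$, and so $(t,b|Z)\in I$ by (2). By $(**)$, the component $F\cup F'$ of $\mathcal H-Z$ is remote. This contradicts the maximality of $F$.

Hence $P=\partial F$ consists of parents of $b$. Theorem 3, applied to $(a,b|P)\in I$, gives (1). Q.e.d.□

The assumption $k\le2$ was used only in (2).

**THEOREM 6** *A table that has an explanation satisfies (C0)–(C3).*

**PROOF:** (C0) is weak transitivity. (C1) follows from (F2) and Theorem 1.

Suppose that (C3) fails, and take the MAG of the explanation on $S+u+v$. This set has at most $k+2$ elements, so inseparable variables are adjacent in the MAG. By Theorem 1, the edges joining consecutive terms are bidirected. The resulting path is active given $S$, a contradiction.

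For (C2), see Appendix A. Q.e.d.□

**THEOREM 7** *If all sets of at most $4k+7$ variables are explainable, then $I$ satisfies (C0)–(C3).*

**PROOF:** Let $\preceq_W$ be the preorder of $I_W$, and let $u,v\in W$. If $u\preceq v$, then $u\preceq_W v$. If $u\not\preceq v$ and $W$ contains the support of a witness, then $u\not\preceq_W v$. Whether a statement gives an irreducible separator is decided within its support. We use these remarks to confine a violation to a small $W$, contradicting Theorem 6.

A violation of (C0) involves at most $k+2$ variables. A violation of (C1) needs one statement and two witnesses, hence at most $3k+6$ variables.

A violation of (C2) involves two statements whose supports share $x$. For each $t\in\{a,u\}$, either $t\preceq x$ or we add a witness for $x\not\preceq t$. Altogether this takes at most $4(k+2)-1=4k+7$ variables.

For (C3), see Appendix B. Q.e.d.□

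**THEOREM 8** *Suppose that $k\le2$, or that $V$ is regular. The following are equivalent:*

*(a) some DAG with hidden variables explains $I$;*

*(b) all sets of at most $4k+7$ variables are explainable;*

*(c) the algorithm does not reject.*

*In that case $N$ explains $I$, and all separations of $N$ within $V$ hold in every extension of $I$. In particular, if $I$ is the table of a nonsingular Gaussian distribution, they are all true independencies.*

**PROOF:** Clearly (a) implies (b). By Theorem 7 and (F1), (b) implies (c). If (c) holds, Theorem 2 provides a proper order, and Theorems 4 and 5 give (a) and the remaining claims. Q.e.d.□

# 6 Examples

The first example shows that the bound in Theorem 8 is within three of the best possible.

**THEOREM 9** *For every $k\ge1$ there is a $k$-table on a regular set $V$ of $4k+4$ variables such that every proper subset of $V$ is explainable, but $V$ is not.*

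**PROOF:** Let $V$ consist of four disjoint $k$-element sets $S,S',T,T'$ and four further variables $a,c,a',c'$. Let $I$ consist of
$$(a,x|S)\ \ (x\in S'),\qquad (a',y|S')\ \ (y\in S),\qquad (a,c|T),\qquad (a',c'|T').$$

To extend $I$, replace the first family by all $a\perp X|S\cup X'$ with disjoint $X,X'\subseteq S'$, and the second family likewise. Add the symmetric and trivial relations. Each family is closed under the rules, and no rule can take nontrivial premises from two different families. So $V$ is regular.

The sets of variables *not* excluded by statements of the four families are, respectively,
$$(S\cup S')+a,\qquad (S\cup S')+a',\qquad T+a+c,\qquad T'+a'+c'.$$
For $x\in S'$ and $y\in S$ we thus have $x\approx y$, $x\not\preceq a$ and $x\not\preceq a'$. So (C2) fails with $u=a'$ and $z=y$, and $V$ is not explainable.

Now delete one variable $w$. By symmetry let $w\in S\cup T\cup\{a,c\}$. (C0) is vacuous, as all statements have order $k$. What remains of each of $S\cup S'$, $T+c$ and $T'+c'$ lies within one class. So every separator lies in the class of one of the two separated variables, and (C3) holds.

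Order the classes internally so that $S'$ precedes $S$, $T$ precedes $c$, and $T'$ precedes $c'$. This meets the requirements of the last three families. The first family survives only if $w\in T+c$, and then $a$ is strictly above $S$. Hence the order is proper, and Theorems 4 and 5(i) explain $V-w$. Q.e.d.□

The second example shows that the failure of (2) at $k=3$ cannot be repaired. It contains a variable which appears, from every small set, to have a parent far away from that set.

**THEOREM 10** *For every $m\ge6$ there is a distribution on $4m^2+1$ finite-valued variables with these properties:*

*(i) Each marginal on fewer than $m$ variables is generated by a belief network with hidden variables, and its independencies of all orders are exactly the d-separations of that network among these variables.*

*(ii) No DAG with hidden variables explains its $3$-table.*

**PROOF:** For $1\le i,j\le m$ take a cell of four nodes with edges
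$$p_{ij}\to c_{ij},\qquad q_{ij}\to c_{ij},\qquad c_{ij}\to d_{ij}.$$
Add $d_{ij}\to p_{i+1,j}$ for $i<m$, and $d_{ij}\to q_{i,j+1}$ for $j<m$. Call this DAG $G$. All its nodes are ancestors of $z=d_{mm}$. Its moral graph adds only the edges $p_{ij}q_{ij}$, and has maximum degree three.

We add a childless node $b$ in two ways. In $G_j$ its parents are $z$ and $p_{1j}$. In $G^i$ its parents are $z$ and $c_{i1},\dots,c_{im}$.

Take independent finite-valued random vectors $X^1,\dots,X^m$ such that the independencies of $X^j$ are exactly the d-separations of $G_j$. These exist by [8]. For a node $v$ on the directed path $p_{1j},c_{1j},d_{1j},p_{2j},\dots,d_{mj}$, put $Y^j_v=(X^j_v,X^j_{p_{1j}})$. For all other nodes put $Y^j_v=X^j_v$. Our variables are $Y_v=(Y^1_v,\dots,Y^m_v)$.

The added coordinate is copied from parent to child down column $j$. So the value of $b$ can be generated from $z$ and $c_{ij}$, for any $i$. Hence each $Y^j$, and therefore $Y$, factorizes according to every $G^i$.

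(i) Let $|W|<m$. Choose a row $i$ and a column $j$ of cells containing no node of $W$. We claim that $G^i$ and $G_j$ have the same separations within $W$. For statements not involving $b$, both reduce to $G$. For statements involving $b$, all nodes are ancestors of the support, so the whole moral graphs decide. The chosen row and column form a connected set disjoint from $W$. Contracting it does not affect separations within $W$, and it makes the two moral graphs equal.

Every separation of $G^i$ holds for $Y$. Any other statement within $W$ fails in $G_j$, and so it fails for $X^j$. This vector coincides with $Y^j$ on $W$. Since $Y^1,\dots,Y^m$ are independent, the statement fails for $Y$ too.

(ii) Let $x\ne z,b$, and let $T$ be the set of at most three neighbours of $x$ in the moral graph of $G$. Apply (i) to $W=T+x+b$. As $x$ lies outside the chosen row, its neighbours in the moral graph of $G^i$ are still $T$. So $(x,b|T)$ is in the table.

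Suppose that an explanation exists, and let $M$ be its MAG on the visible variables. By what we have just shown, the only possible neighbour of $b$ in $M$ is $z$.

Put $p=p_{11}$. By (i), the statement $(p,q_{11}|\emptyset)$ holds and excludes $z$. So $z$ is not an ancestor of $p$ in $M$, by Theorem 1. Also by (i), both $(p,b|\emptyset)$ and $(p,b|z)$ fail, because every $G^i$ has a directed path from $p$ to $b$ avoiding $z$.

Hence $M$ has a path without colliders from $b$ through $z$ to $p$. An arrowhead at $z$ on its first edge would make $z$ an ancestor of $p$. So that edge is $z\to b$. But then $z$ separates $b$ from $p$, a contradiction. Q.e.d.□

**THEOREM 11** *Let $h(k)$ be the least $h$ such that every $k$-table whose sets of at most $h$ variables are all explainable has an explanation. Then*
$$8\le h(1)\le11,\qquad 12\le h(2)\le15,\qquad h(k)=\infty\ \text{ for all }k\ge3.$$
*Thus the $k$-tables of DAGs with hidden variables can be characterized by finitely many axioms, each universally quantified over individual variables, iff $k\le2$. Among tables with regular $V$, the corresponding number lies between $4k+4$ and $4k+7$ for every $k\ge1$.*

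**PROOF:** The bounds follow from Theorems 8 and 9. An explanation of a $k$-table with $k\ge3$ also explains its $3$-table, so Theorem 10 gives $h(k)=\infty$.

For $k\le2$, take one axiom forbidding each unexplainable table on at most $4k+7$ variables. For $k\ge3$, any finite set of sound axioms is satisfied by the table of Theorem 10, once $m$ exceeds the number of variables in every axiom. Q.e.d.□

# 7 Discussion and Concluding Remarks

For tests of order at most two, and for Gaussian data at any order, a failure of the assumption behind restricted causal inference can always be located in at most $4k+7$ variables. If there is no such failure, a network with two children per hidden variable explains the whole table.

From order three on, neither reliable tests nor explanations of all small marginals give this guarantee. For $m>4k+7$, the table of Theorem 10 satisfies (C0)–(C3). The network $N$ keeps all its independencies, by Theorem 4, and must therefore indicate a false one of order at most $k$. So must every other network that keeps them all.

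The results concern exact test outcomes and the independencies of the network. We do not claim that the network can reproduce the distribution itself. The distribution of Theorem 10 has zero probabilities, and we have not settled whether a strictly positive example exists. Axioms quantifying over sets of variables, as in [9], are outside Theorem 11. The exact constant between $4k+4$ and $4k+7$ also remains to be found.

# References

[1] T. Claassen, T. Heskes: *A logical characterization of constraint-based causal discovery*, Proc. UAI (2011).

[2] M. Farber, R.E. Jamison: *Convexity in graphs and hypergraphs*, SIAM J. Algebraic Discrete Methods 7 (1986).

[3] M. Grohe: *Tangles and connectivity in graphs*, Proc. LATA (2016).

[4] M.A. Kłopotek: *Fast restricted causal inference*, arXiv preprint (July 2017).

[5] M. Kocaoglu: *Characterization and learning of causal graphs with small conditioning sets*, Proc. NeurIPS (2023), arXiv:2301.09028.

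[6] S. Lauritzen, K. Sadeghi: *Unifying Markov properties for graphical models*, Ann. Statist. 46 (2018).

[7] S. Li: *Causal models have no complete axiomatic characterization*, arXiv:0804.2401 (2008).

[8] C. Meek: *Strong completeness and faithfulness in Bayesian networks*, Proc. UAI (1995).

[9] D. Geiger, J. Pearl: *Logical and algorithmic properties of conditional independence and graphical models*, Ann. Statist. 21 (1993).

[10] J. Pearl: *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann (1988).

[11] J. Pearl, A. Paz: *Graphoids: a graph-based logic for reasoning about relevance relations*, Technical Report CSD-850038, UCLA (1985).

[12] T. Richardson, P. Spirtes: *Ancestral graph Markov models*, Ann. Statist. 30 (2002).

[13] K. Sadeghi: *Faithfulness of probability distributions and graphs*, J. Mach. Learn. Res. 18 (2017).

[14] P.D. Seymour, R. Thomas: *Graph searching and a min-max theorem for tree-width*, J. Combin. Theory Ser. B 58 (1993).

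[15] P. Spirtes: *An anytime algorithm for causal inference*, Proc. AISTATS (2001).

[16] P. Spirtes, C. Glymour, R. Scheines: *Causation, Prediction, and Search*, Springer (1993).

[17] M. Studený: *Probabilistic Conditional Independence Structures*, Springer (2005).

[18] J. Textor, A. Idelberger, M. Liśkiewicz: *Learning from pairwise marginal independencies*, Proc. UAI (2015).

[19] J. Tian, A. Paz, J. Pearl: *Finding minimal d-separators*, Technical Report R-254, UCLA (1998).

[20] T. Verma, J. Pearl: *An algorithm for deciding if a set of observed independencies has a causal explanation*, Proc. UAI (1992).

[21] M. Wienöbst, M. Liśkiewicz: *Recovering causal structures from low-order conditional independencies*, Proc. AAAI (2020), arXiv:2010.02675.

# Appendix A

**Proof of (C2) in Theorem 6**

Let $G$ explain $I$. Order each class by a topological order of $G$, and different classes by $\preceq$. This order is proper, by (F2) and Theorem 1. We already know (C0) and (C3), so the resulting network $N$ explains $I$ by Theorems 4 and 5(i). All graphical notions below refer to $N$.

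Write ${\downarrow}X$ for the set of variables that are $\preceq$ some element of $X$. Theorem 3 and (F4) give:

**(A1)** If $D={\downarrow}\{v,w\}$, $Z\subseteq D-v-w$ and $|Z|\le k$, then $(v,w|Z)\in I$ iff $Z$ separates $v$ from $w$ in $\mathcal H_D$.

Take $S,a,x,u,z$ as in (C2). We shall finish each case by the following remark.

**(A2)** Let $D={\downarrow}\{a,t\}$ contain $S+x$. If $S$ separates $a$ from $x$ in $\mathcal H_D$, and $t$ is connected to $x$ in $\mathcal H_D-S$, then $S$ is an irreducible separator of $a$ and $t$.

Indeed, $(a,t|S)\in I$ by (A1). If $(a,t|S-s)\in I$, then $S-s$ separates $a$ from $t$, and so from $x$, in $\mathcal H_D$. By (F4), this contradicts the irreducibility of $S$.

Let $C$ be the class of $x$. For $c\in C$, let $\Delta(c)$ be the set of descendants of $c$ in $C$.

**(A3)** If $p\notin\Delta(c)$ has an edge with an arrowhead at $v'\in\Delta(c)$, then $p$ has an edge of the same kind into $c$.

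We use induction along a directed path from $c$ to $v'$. This path stays in $C$; let $v\to v'$ be its last edge. Suppose that $p,v$ are not adjacent. An irreducible separator of $p,v$ omits $v'$, since $v'$ is an ancestor of neither. As $v'$ is inseparable from both, that statement excludes $v'$, contrary to $v'\preceq v$. So $p,v$ are adjacent.

If $p\notin C$, the kind of their edge depends only on the two classes. If $p\in C$, both edges are directed, and $v\to p$ is impossible because $p\notin\Delta(c)$. This proves (A3).

Let $D$ be a set of the form ${\downarrow}X$ containing $C$ and nothing strictly above $C$. Let $Q_D(c)$ consist of the nodes reachable from $c$ by bidirected edges within $D$, including $c$, together with their parents. This set is a clique of $\mathcal H_D$.

**(A4)** Every neighbour $t\notin\Delta(c)$ of $\Delta(c)$ in $\mathcal H_D$ belongs to $Q_D(c)$.

On a collider path from $\Delta(c)$ to $t$, take the last node $v$ in $\Delta(c)$. Its children in $D$ lie in $\Delta(c)$, so the next edge has an arrowhead at $v$. By (A3) we may replace $v$ by $c$ on that edge. This gives a collider path from $t$ into $c$, and (A4) follows.

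By (F2), $x$ is an ancestor of $u$ or of $z$. In the first case $u\in C$, and we may exchange the roles of $u$ and $z$. So assume that $z\in\Delta(x)$.

*Case 1: $x$ is not an ancestor of $a$.* By (F2), no descendant of $x$ lies in $S$. So a directed path from $x$ to $z$ avoids $S$. Since ${\downarrow}\{a,z\}={\downarrow}\{a,x\}$, we conclude by (A1) and (A2) with $t=z$.

*Case 2: $x$ is an ancestor of $a$.* Then $a\in C$. Let $c$ be the least element of $\Delta(x)$ from which a directed path avoiding $S$ leads to $a$. We have $c\ne x$, because $S$ separates $x$ from $a$.

Suppose that a parent $p$ of $c$ lies outside $S$. Then $p\notin\Delta(x)$, by the choice of $c$, so $p\to x$ by (A3). The walk $x\leftarrow p\to c\to\dots\to a$ is active, which is impossible. Hence $pa(c)\subseteq S$.

Put $D_0={\downarrow}\{x\}$. No element of $C$ has a spouse in $D_0$. By (A4), $pa(c)$ separates $a\in\Delta(c)$ from $x\notin\Delta(c)$ in $\mathcal H_{D_0}$. So does every set between $pa(c)$ and $S$. Irreducibility now gives
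$$S=pa(c).$$

Put $D={\downarrow}\{u,z\}={\downarrow}\{a,u\}$, and let $S'\ni x$ be an irreducible separator of $u$ and $z$. By (A1), $\mathcal H_D$ has a path from $u$ to $z$ meeting $S'$ exactly in $x$. Let $\pi_u$ and $\pi_z$ be its parts from $x$ to $u$ and from $x$ to $z$. Since $S'$ separates $u$ from $z$, no clique meets both $\pi_u-x$ and $\pi_z-x$.

**(A5)** The path $\pi_z$ is a path of $\mathcal H_{D_0}$. If $c$ has a spouse in $D$, then $\pi_z$ avoids $S$.

If $u\in C$, then $D=D_0$ and there is nothing to prove. Otherwise $\pi_u$ leaves $\Delta(x)$, so $\pi_u-x$ meets the clique $Q=Q_D(x)$ by (A4). Hence $\pi_z-x$ avoids $Q$, and by (A4) it stays in $\Delta(x)$.

By (A3), a node of $\Delta(x)$ with a spouse in $D$ lies in $Q$ together with its parents. Applied to $c$, this proves the second claim. It also shows that for $v\in\Delta(x)\setminus Q$, neither $v$ nor any child of $v$ in $D$ has a spouse in $D$. So a collider path in $D$ starting at $v$ is a single directed edge, or has the form $v\to v'\leftarrow t$ with $v'\in C$. Such a path lies in $D_0$. This proves the first claim.

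If $\pi_z$ avoids $S$, we conclude by (A5) and (A2) with $t=z$. Otherwise $\pi_u$ avoids the clique $S$, and $c$ has no spouse in $D$. Then $Q_D(c)=S+c$, so $S$ separates $a$ from $x$ in $\mathcal H_D$ by (A4). We conclude by (A2) with $t=u$. Q.e.d.□

# Appendix B

**Proof of (C3) in Theorem 7**

We already know (C1) and (C2), so we may fix a proper order $<$ by Theorem 2. Suppose that (C3) fails, and let $W$ be the support of the statement concerned. Call two elements of $W$ *linked* if no subset of $W$ separates them. Inseparable elements are linked.

A *chain* is a sequence $u=s_0,\dots,s_{r+1}=v$ of distinct elements of $W$ such that consecutive terms are linked and incomparable, and $s_1,\dots,s_r$ lie in an irreducible separator $S\subseteq W$ of $u$ and $v$. Choose a chain with $r$ least.

Then $r\ge1$, $s_1<v$ and $s_r<u$, so in fact $r\ge2$. The variable $u$ is below no other term, since otherwise $u<v$ and hence $s_r<v$. The same holds for $v$. Linked terms that are not consecutive are comparable, since otherwise the chain could be shortened.

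Add to $W$ the supports of witnesses for $s_1\not\preceq u$ and $s_r\not\preceq v$. The resulting set has at most $3k+6$ elements, so some DAG $G$ explains it. Let $M$ be the MAG of $G$ on $W$. Its adjacent pairs are the linked pairs, so the chain is a path in $M$.

Call $i\in\{1,\dots,r\}$ *defective* if $s_i$ is not a collider on this path. Since $S$ separates $u$ from $v$, a defective index exists. We derive a contradiction.

Say that $i$ *leans left to* $j<i$ if $s_j$ is not linked to $s_{i+1}$, while every $s_l$ with $j<l<i$ is linked to $s_{i+1}$ and is below it. Define *leaning right* by reversing the chain.

Every index leans in at least one direction. If $s_{i-1},s_{i+1}$ are not linked, take $j=i-1$. Otherwise suppose, by symmetry, that $s_{i-1}<s_{i+1}$. Whenever $l<i$ and $s_l<s_{i+1}$, we have $l\ge1$. If moreover $s_{l-1}$ is linked to $s_{i+1}$, then $s_{l-1}<s_{i+1}$, because the opposite inequality would give $s_l<s_{l-1}$. So decreasing $l$ leads to a suitable $j$.

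Let a defective index $i$ lean left to $j$. Let $T\subseteq W$ be an irreducible separator of $s_j$ and $s_{i+1}$, and put $\rho=(s_j,s_{i+1}|T)$.

**(B1)** $T$ does not contain all of $s_{j+1},\dots,s_i$.

Otherwise $s_j,\dots,s_{i+1}$ is a chain, so $j=0$ and $i=r$. Then $s_{r-1}<v$. The witness for $s_r\not\preceq v$ excludes $s_r$, but it excludes neither $v$ nor $s_{r-1}$. By Theorem 1, $s_r$ is an ancestor of neither of them in $G$. So $r$ is not defective, a contradiction.

**(B2)** Some index strictly between $j$ and $i$ is defective.

Suppose not. Let $s_l$ be the first of $s_{j+1},\dots,s_i$ outside $T$. The path $s_j,\dots,s_l$ is active in $M$ given $T$, and $s_l$ is linked to $s_{i+1}$. So $\rho$ excludes $s_l$. If $l<i$, this contradicts $s_l<s_{i+1}$. If $l=i$, both neighbours of $s_i$ on the chain lie in the support of $\rho$. By Theorem 1, $s_i$ is an ancestor of neither, so $i$ is not defective. This proves (B2).

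The mirror images of (B1) and (B2) hold as well. Fix a direction of leaning for each defective index. By (B2), the smallest leans right and the largest leans left. So there are defective indices $l<i$, with none between them, such that $l$ leans right to some $j'$ and $i$ leans left to some $j$. By (B2), $j<l$ and $j'>i$.

Thus $s_l,\dots,s_{i-1}$ are linked to $s_{i+1}$ and below it, while $s_{l+1},\dots,s_i$ are linked to $s_{l-1}$ and below it. If $j<l-1$, then $s_i<s_{l-1}<s_{i+1}$, which is impossible. So $j=l-1$.

Each of $s_{j+1},\dots,s_i$ is now linked to both $s_j$ and $s_{i+1}$, and is below one of them. If it lay outside $T$, it would be excluded by $\rho$ while being below an element of the support. Hence all of them lie in $T$, contradicting (B1). Q.e.d.□
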